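\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\DeclareMathOperator{\NT}{\mathbf{not}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{Short Proofs in Collective Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Bochman's theorem that stable and p-stable models of a
disjunctive program correspond to stable sets and p-stable pairs of its collective
argumentation theory. Both kinds of models are defined here by reducts. The proof covers
finite and infinite propositional programs, constraints included, and every monotonic
notion of derivation that is classically sound and closed under unfolding. It needs no
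completeness theorem. Bochman's two theorems on negative and positive argumentation also
receive direct proofs.
\end{abstract}

\section*{Introduction}

Collective argumentation \cite{Bo02} generalizes Dung's theory \cite{Dun95} by letting
sets of arguments attack sets of arguments. Its main result, Theorem~2.3 of \cite{Bo02},
says that such attacks capture the stable and p-stable models of disjunctive logic
programs. The result is stated there without proof.

A natural way to prove it is to fix a calculus and invoke its completeness for
disjunctions of atoms \cite{Rob65,MR90,SMR97}, or to use the theory of partial evaluation
\cite{BD97}. The closest detailed proof that we have examined is due to Heyninck and
Arieli \cite{HA25}, who represent stable models of finite programs in assumption-based
argumentation. It passes through a soundness and completeness lemma, an induction on the
size of a model, and a further induction on derivations.

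In this note we use one observation instead. If a set of assumptions is maximal among
those that escape an attack, then the atoms it leaves unnegated form a model, since a
violated rule would produce the attack in a single step. Both halves of the theorem follow
from this. No induction or program transformation is involved, and the only outside result
used is Zorn's lemma, which is unnecessary when there are finitely many atoms.

The device itself is old. It is Lindenbaum's maximal set argument, in the form familiar
from Scott's consequence relations \cite{Sco74} and from completeness proofs for
hyperresolution. The existence of the relevant maximal sets is already noted in
\cite{Bo02}. The saving comes from the fact that these sets are the very objects the
theorem speaks about, so there is no need to pass through completeness at all. We have not
been able to consult the journal version \cite{Bo03}, or the paper \cite{Bo98} in which
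p-stable models originate. Accordingly, our comparison does not extend to the proofs given
there, and we claim no priority over them.

The note is organized as follows. Section~1 recalls the framework, proves the main
theorem, and treats the calculus of \cite{HA25} in a similar way, for finite programs
without constraints. Sections~2 and~3 prove the two remaining theorems of \cite{Bo02},
including the characterization of l-positive theories, whose proof is described there as
nontrivial and omitted. No lemma of \cite{Bo02} is used.

\section{Collective Argumentation}

We begin with the basic notions of \cite{Bo02}. Commas stand for unions, and braces around
single arguments are dropped.

\begin{defn}
A \emph{collective argumentation theory} consists of a set $\C{A}$ of arguments and a
relation $\ha$ between finite subsets of $\C{A}$ such that
\begin{flushleft}
(\textbf{Monotonicity})\quad $\Gamma\ha\Delta$ implies $\Gamma,\Gamma'\ha\Delta,\Delta'$.
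\end{flushleft}
The relation is extended to all subsets of $\C{A}$ by
\begin{flushleft}
(\textbf{Compactness})\quad $\Gamma\ha\Delta$ iff some finite subset of $\Gamma$ attacks
some finite subset of $\Delta$.
\end{flushleft}
\end{defn}

The sets that escape attack from $\Gamma$ form the family
$\langle\Gamma\rangle=\{\Delta\mid\Gamma\nha\Delta\}$.

\begin{defn}
\begin{itemize}
\item $\Gamma$ is \emph{stable} if it is a maximal member of $\langle\Gamma\rangle$.
\item $(\Gamma,\Delta)$ is \emph{p-stable} if $\Gamma\subseteq\Delta$, and $\Gamma$ and
$\Delta$ are maximal members of $\langle\Delta\rangle$ and $\langle\Gamma\rangle$,
respectively.
\end{itemize}
\end{defn}

\subsection{Disjunctive Programs and Their Attacks}

Fix a set of propositional atoms. For a set $C$ of atoms, $\overline C$ is its complement
and $\NT C=\{\NT p\mid p\in C\}$. A \emph{disjunctive program} $P$ is any set of rules
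$A\gets B,\NT N$, where $A$, $B$ and $N$ are finite, possibly empty, sets of atoms. Its
\emph{reduct} by a set of atoms $X$ is
\[P^X=\{A\gets B\mid (A\gets B,\NT N)\in P,\ N\cap X=\emptyset\}.\]
A set of atoms $Y$ \emph{violates} $A\gets B$ if $B\subseteq Y$ and $A\cap Y=\emptyset$.
It is a \emph{model} of $P^X$ if it violates no rule of $P^X$.

\begin{defn}\label{d:models}
\begin{itemize}
\item $C$ is a \emph{stable model} of $P$ if it is a minimal model of $P^C$.
\item $(C,D)$ is a \emph{p-stable model} of $P$ if $D\subseteq C$, $C$ is a minimal model
of $P^D$, and $D$ is a minimal model of $P^C$.
\end{itemize}
\end{defn}

The first notion is that of \cite{GL91,Prz91}. In the second, $D$ holds the true atoms and
$C$ the atoms that are not false. The definition of p-stable models is not reprinted in
\cite{Bo02}; the above reduct form is our rendering of it, and is what the term means
throughout this note. Przymusinski's partial stable models \cite{Prz91} differ in one
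point: $C$ has to be minimal only among the models of $P^D$ that include $D$. For normal
programs the two notions agree.

The theory $\C{A}_P$ has the literals $\NT p$ as its arguments. For finite $C$ and $D$ it
puts
\[\NT C\ha\NT D\quad\text{iff}\quad P\cup\NT C\text{ derives }\textstyle\bigvee D.\]
No particular calculus is fixed in \cite{Bo02}, and we will not need one. Apart from
Monotonicity, we require only the following two properties.

\begin{description}
\item[(Soundness)] If $\NT C\ha\NT D$, then $\bigvee D$ follows classically from
$P\cup\NT C$, where rules are read as implications and each $\NT p$ as a new atom.

\item[(Unfolding)] Let $A\gets B,\NT N$ be a rule of $P$ with $\NT N\subseteq\Gamma$ and
$\NT A\subseteq\Delta$. If $\Gamma\ha\Delta,\NT b$ for every $b\in B$, then
$\Gamma\ha\Delta$.
\end{description}

Unfolding just says that a program rule can be applied inside a disjunction. Classical
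consequence clearly has both properties. So does partial deduction, where
$\NT C\ha\NT D$ means that some rule $D'\gets\NT C'$ with $D'\subseteq D$ and
$C'\subseteq C$ can be obtained from $P$ by resolving away positive body atoms. Indeed,
resolution is sound. As for Unfolding, either one of the rules witnessing its premises
already witnesses its conclusion, or each has its atom $b$ in the head and we resolve them
with $A\gets B,\NT N$.

Note that Unfolding carries over to infinite $\Gamma$ and $\Delta$. There are finitely
many premises, so by Compactness and Monotonicity all its hypotheses hold for suitable
finite subsets of $\Gamma$ and $\Delta$.

\subsection{Stable and P-stable Models}

Write $\Gamma_Y$ for $\NT\overline Y$. The map $Y\mapsto\Gamma_Y$ is an
inclusion-reversing bijection between sets of atoms and sets of arguments. The next lemma
contains all the work.

\begin{lem}\label{l:main}
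Let $\C{A}_P$ satisfy Soundness and Unfolding. For any sets of atoms $X$ and $Y$, the set
$Y$ is a minimal model of $P^X$ iff $\Gamma_Y$ is a maximal member of
$\langle\Gamma_X\rangle$.
\end{lem}

\begin{proof}
Fix $X$, and call $Y$ \emph{safe} if $\Gamma_X\nha\Gamma_Y$. We have to show that the
minimal safe sets are the minimal models of $P^X$.

(a) \emph{Every model $Y$ of $P^X$ is safe.} The valuation that makes exactly
$Y\cup\Gamma_X$ true satisfies $P\cup\Gamma_X$ and falsifies every disjunction of atoms
from $\overline Y$. Hence $\Gamma_X\nha\Gamma_Y$ by Soundness.

(b) \emph{Every minimal safe set $Y$ is a model of $P^X$.} Suppose that $Y$ violates a
rule of $P^X$ coming from $A\gets B,\NT N$. Then $\NT N\subseteq\Gamma_X$ and
$\NT A\subseteq\Gamma_Y$. Each $b\in B$ belongs to $Y$, so $Y\setminus\{b\}$ is not safe,
that is, $\Gamma_X\ha\Gamma_Y,\NT b$. Unfolding gives $\Gamma_X\ha\Gamma_Y$, a
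contradiction.

(c) \emph{Every safe set includes a minimal one.} By Compactness,
$\langle\Gamma_X\rangle$ is closed under unions of nonempty chains, so Zorn's lemma
extends each of its members to a maximal one.

Now a minimal safe set is a model by (b), and a minimal model by (a). Conversely, a
minimal model includes a minimal safe set by (a) and (c), and equals it by (b).
\end{proof}

The main theorem \cite[Theorem~2.3]{Bo02} is obtained by substitution.

\begin{thm}\label{t:main}
Let $P$ be a disjunctive program, and let its collective argumentation theory $\C{A}_P$
satisfy Soundness and Unfolding. Then, with models as in Definition~\ref{d:models},
\begin{itemize}
\item the stable models of $P$ are the sets $C$ for which $\NT\overline C$ is stable in
$\C{A}_P$;
\item the p-stable models of $P$ are the pairs $(C,D)$ for which
$(\NT\overline C,\NT\overline D)$ is p-stable in $\C{A}_P$.
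\end{itemize}
\end{thm}

\begin{proof}
For the first claim, take $X=Y=C$ in Lemma~\ref{l:main}. For the second, take
$(X,Y)=(D,C)$ and $(X,Y)=(C,D)$, and note that $D\subseteq C$ iff
$\Gamma_C\subseteq\Gamma_D$.
\end{proof}

\begin{exam}
Minimality cannot be dropped from step (b). If $P$ consists of the rule $q\gets p$, there
are no attacks at all. So $\{p\}$ is safe, although it violates the rule.
\end{exam}

Completeness now appears as a by-product. By (a)--(c) and Monotonicity, $Y$ is safe iff it
includes a model of $P^X$. Thus all calculi with our two properties, in particular
classical consequence and partial deduction, define the same theory $\C{A}_P$. Notice also
that Lemma~\ref{l:main} assumes no relation between $X$ and $Y$. It therefore translates
into collective argumentation any semantics defined solely in terms of minimal models of
reducts.

\subsection{Attacks on Single Assumptions}

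The calculus of Heyninck and Arieli \cite{HA25} lets $\NT p$ cancel a disjunct $p$, so it
is not sound in the above sense. To allow a direct comparison, we prove their
correspondence too by a maximal set argument. Nothing else in this note depends on it.

Let $\vdash$ be derivability by three rules: modus ponens with a program rule;
\emph{deletion} from a disjunction of atoms $p$ for which $\NT p$ is assumed, provided
some disjunct remains; and \emph{reasoning by cases}, which infers $T\vdash\psi$ from
$T\vdash\bigvee A$ and $T,a\vdash\psi$ for all $a\in A$. The set $\Gamma_X$ is a
\emph{stable extension} if the atoms derivable from $P\cup\Gamma_X$ are exactly those in
$X$. The following corresponds to Propositions~2 and~3 in the arXiv version of
\cite{HA25}.

\begin{thm}
Let $P$ be a program over finitely many atoms whose rules have nonempty heads. Then $X$ is
a stable model of $P$ iff $\Gamma_X$ is a stable extension.
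\end{thm}

\begin{proof}
Put $T=P\cup\Gamma_X$. Any model $Y\subseteq X$ of $P^X$ contains all atoms derivable from
$T$. Indeed, the valuation of step (a) satisfies $T$ and never makes both $p$ and $\NT p$
true, so the three rules preserve truth in it.

Let $\Gamma_X$ be a stable extension. If $X$ violated a rule $A\gets B$ of $P^X$, modus
ponens and deletion would derive an atom outside $X$. So $X$ is a model of $P^X$, and it
is minimal by the first paragraph.

Let $X$ be a stable model. By the first paragraph, only atoms of $X$ are derivable.
Suppose that $p\in X$ is not, and choose a maximal $Y\subseteq X$ with $T,Y\nvdash p$. As
$p\notin Y$, the set $Y$ is a proper subset of $X$ and violates a rule $A\gets B$ of
$P^X$. Since $X$ does not violate it, $A\cap X\neq\emptyset$, and modus ponens and
deletion give $T,Y\vdash\bigvee(A\cap X)$. By maximality, $T,Y,a\vdash p$ for all
$a\in A\cap X$. Reasoning by cases gives $T,Y\vdash p$, a contradiction.
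\end{proof}

\section{Negative Argumentation}

We return to arbitrary collective argumentation theories. A set is \emph{conflict-free} if
it does not attack itself, and $\Gamma\ha^-\Delta$ abbreviates $\Gamma\ha\Gamma,\Delta$.

\begin{defn}
$\Gamma$ is \emph{negatively admissible} if it is conflict-free and $\Delta\ha^-\Gamma$
implies $\Gamma\ha^-\Delta$, for every $\Delta$.
\end{defn}

The next result is Theorem~3.2 of \cite{Bo02}, where it is derived from a lemma on
Importation. That lemma can be avoided by looking only at supersets of $\Gamma$.

\begin{thm}
\begin{enumerate}
\item Every conflict-free superset of a negatively admissible set is negatively
admissible.
\item A set is stable iff it is a maximal negatively admissible set.
\end{enumerate}
\end{thm}

\begin{proof}
A conflict-free set $\Gamma$ is negatively admissible iff
\begin{equation}
\Gamma\text{ attacks each of its self-attacking supersets.}\tag{$*$}
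\end{equation}
Indeed, $(*)$ is the defining condition restricted to $\Delta\supseteq\Gamma$, and the
condition for any other $\Delta$ follows by applying $(*)$ to $\Gamma\cup\Delta$. By
Monotonicity, $(*)$ passes from $\Gamma$ to its supersets, which proves (1).

By (1), $\Gamma$ is maximal negatively admissible iff it is conflict-free, satisfies
$(*)$, and has only self-attacking proper supersets. A superset attacked by $\Gamma$
attacks itself, so the last two conditions together say exactly that $\Gamma$ attacks all
its proper supersets. For a conflict-free set this is stability.
\end{proof}

\section{Positive Argumentation}

The \emph{positive closure} of $\ha$ is the attack relation given by $\Gamma\ha^+\Delta$
iff $\Gamma,\Delta\ha\Delta$.

\begin{defn}
A collective argumentation theory is
\begin{itemize}
\item \emph{local} if $\Gamma\ha\Delta,\Phi$ implies $\Gamma\ha\Delta$ or $\Gamma\ha\Phi$;
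\item \emph{semi-local} if $\Gamma\ha\Delta,\Phi$ implies $\Gamma,\Phi\ha\Delta$ or
$\Gamma,\Delta\ha\Phi$;
\item \emph{positive} if $\Gamma,\Delta\ha\Delta$ implies $\Gamma\ha\Delta$;
\item \emph{l-positive} if it is positive and semi-local.
\end{itemize}
\end{defn}

Semi-locality is plain locality when the attacker includes its target, and these are the
only attacks on which the positive closure depends. This observation yields Theorem~4.3 of
\cite{Bo02}. The proof reads the same whether the variables range over finite or over
arbitrary sets.

\begin{thm}
The l-positive theories are exactly the positive closures of local theories.
\end{thm}

\begin{proof}
A positive closure is positive, since $\Gamma,\Delta\ha^+\Delta$ and $\Gamma\ha^+\Delta$
are the same statement. Let $\ha$ be local and $\Gamma\ha^+\Delta,\Phi$. Then
$\Gamma\cup\Delta\cup\Phi$ attacks $\Delta\cup\Phi$, so it attacks $\Delta$ or $\Phi$.
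This says that $\Gamma,\Phi\ha^+\Delta$ or $\Gamma,\Delta\ha^+\Phi$, so $\ha^+$ is
semi-local.

Conversely, let $\ha$ be l-positive, and define
\[\Gamma\ha_0\Delta\quad\text{iff}\quad\Gamma\ha\Theta\text{ for some }
\Theta\subseteq\Delta\text{ with }|\Theta|\le1.\]
This relation is monotonic, compact, local and included in $\ha$. Hence
$\Gamma\ha_0^+\Delta$ implies $\Gamma,\Delta\ha\Delta$, and so $\Gamma\ha\Delta$ by
positivity. Suppose now that $\Gamma\ha\Delta$. Choose a finite $\Theta\subseteq\Delta$ of
least size with $\Gamma,\Delta\ha\Theta$. If $\Theta$ could be split into two disjoint
nonempty parts, then by semi-locality $\Gamma\cup\Delta$, which includes both, would attack
one of them. So $|\Theta|\le1$, and $\Gamma\ha_0^+\Delta$. Thus $\ha$ is the positive
closure of $\ha_0$.
\end{proof}

The case $\Theta=\emptyset$ is what lets the proof cover theories in which the empty set
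is attacked.

\section{Conclusions}

The correspondence between disjunctive programs and collective argumentation rests on a
single fact: maximal unattacked sets of assumptions are the negated complements of minimal
models of reducts. Soundness, compactness and one unfolding step suffice to establish it,
and the stable and p-stable cases are instances of it. The two theorems on argument
sharing likewise become short once attention is restricted to attacks between a set and
its own supersets or subsets.

\begin{thebibliography}{99}

\bibitem{Bo98}
A.~Bochman. A logical foundation for logic programming I, II. \emph{Journal of Logic
Programming} 35, 1998.

\bibitem{Bo02}
A.~Bochman. Collective argumentation. arXiv:cs/0207030, 2002.

\bibitem{Bo03}
A.~Bochman. Collective argumentation and disjunctive logic programming. \emph{Journal of
Logic and Computation} 13, 2003.

\bibitem{BD97}
S.~Brass and J.~Dix. Characterizations of the disjunctive stable semantics by partial
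evaluation. \emph{Journal of Logic Programming} 32:207--228, 1997.

\bibitem{Dun95}
P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}
77:321--357, 1995.

\bibitem{GL91}
M.~Gelfond and V.~Lifschitz. Classical negation in logic programs and disjunctive
databases. \emph{New Generation Computing} 9:365--385, 1991.

\bibitem{HA25}
J.~Heyninck and O.~Arieli. Argumentative characterizations of (extended) disjunctive logic
programs. \emph{Theory and Practice of Logic Programming}, 2025. Our comparison refers to
arXiv:2306.07126.

\bibitem{MR90}
J.~Minker and A.~Rajasekar. A fixpoint semantics for disjunctive logic programs.
\emph{Journal of Logic Programming} 9:45--74, 1990.

\bibitem{Prz91}
T.~C. Przymusinski. Stable semantics for disjunctive programs. \emph{New Generation
Computing} 9:401--424, 1991.

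\bibitem{Rob65}
J.~A. Robinson. Automatic deduction with hyper-resolution. \emph{International Journal of
Computer Mathematics} 1:227--234, 1965.

\bibitem{Sco74}
D.~Scott. Completeness and axiomatizability in many-valued logic. In \emph{Proceedings of
the Tarski Symposium}, American Mathematical Society, 1974.

\bibitem{SMR97}
D.~Seipel, J.~Minker and C.~Ruiz. Model generation and state generation for disjunctive
logic programs. \emph{Journal of Logic Programming} 32:49--69, 1997.

\end{thebibliography}

\end{document}
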